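\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\textit{#1}}}

\begin{document}

\title{On the Identifiability of Phase-Type Representations with a Log-Linear Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A phase-type distribution usually has many representations, which describe different latent mechanisms and give the same likelihood. We show that one covariate removes nearly all of this ambiguity. Let the transition rates be log-linear in the covariate, with slopes outside finitely many explicit hyperplanes, and let the initial distribution be constant. Suppose that the distribution of the absorption time is known at infinitely many covariate values. If every phase has a direct exit, then the transition graph, the rates and the initial distribution are determined, up to relabelling, among all log-linear models with no more phases. For an arbitrary graph with a fixed starting phase, we find all the equivalent models in this class: they are generated by interchanging consecutive stages and reflecting birth--death segments. We also bound the number of covariate values needed. For almost all parameters, three values identify a Coxian model among Coxian models with no more phases, and $n+2$ generic values identify the unrestricted $n$-phase model, whereas $n$ values do not.
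\end{abstract}

\section{Introduction}

A phase-type (PH) distribution of order $n$ is the law of the time $T$ at which a Markov process with $n$ latent phases is absorbed. In the Coxian case the process starts in phase $1$, and leaves phase $k$ either for phase $k+1$, at rate $\lambda_k$, or for the absorbing state, at rate $\mu_k$. In applications the phases are meant to be real, for example stages of hospital care. One would like to know how they are connected, and the length of stay (LoS) in each.

The distribution of $T$ does not answer these questions. It has $2n-1$ degrees of freedom, whereas a general representation has $n^2+n-1$ parameters \citep{ocinneide,telek}. Canonical forms \citep{cumani,lindqvist} select one representation by convention. \citet{rizk} stress that the selected one need not be the mechanism behind the data. They show that equivalent non-redundant Coxian generators have permuted diagonals, and they construct all the feasible ones, of which there can be $n!$. The final choice is then left to outside knowledge. \citet{radulescu} solve the inverse problem for other graphs by computer algebra. They also find different graphs with the same distribution, and propose further measurements to separate them.

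Duration data, however, usually come with covariates, and it is common to make the rates log-linear in them \citep{faddy}. The same form describes the dependence of molecular rates on voltage, force or inverse temperature. The idea that such dependence helps is due to \citet{kienker}. Working with simple ion-channel models, he observed that it can reduce the class of equivalent models, but does not always leave just one. In the related setting of compartmental models, \citet{bortner} give sufficient conditions for certain path-like graphs to be indistinguishable after their rates are renamed. We know of no result which says, for a general PH model, what a covariate identifies and what it leaves undetermined.

This paper gives such a result. Throughout, the rates are log-linear in one covariate, the initial distribution does not depend on it, and a competing model has at most as many phases as the true one. In the first two statements below, the distribution of $T$ is known at infinitely many covariate values and the true slopes avoid finitely many explicit hyperplanes. The competitor may have any graph, slopes and initial distribution.

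\begin{enumerate}[(i)]
\item If every phase has a direct exit, the whole latent process is identified up to relabelling (Theorem~\ref{main}(b)).
\item For any graph with a fixed starting phase, the equivalent models are exactly those generated by two operations: interchanging two consecutive stages, and reversing the list of rates in a birth--death segment (Theorem~\ref{main}(c)).
\item For almost all parameters, any three covariate values identify a Coxian model among Coxian models. Two values can leave $(n!)^2$ representations (Theorem~\ref{cox}).
\item For almost all parameters of the unrestricted $n$-phase model, $n$ covariate values leave a continuum of representations, $n+1$ generic values leave finitely many, and $n+2$ generic values leave one, up to relabelling (Theorem~\ref{levels}).
\end{enumerate}

Section 2 defines the model and the two operations. Section 3 states the main theorem and reduces it to a question on directed graphs. Section 4 answers that question and constructs all the equivalent representations. Section 5 treats finitely many covariate values, and Section 6 discusses the limits of the results.

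\section{Phase-type regression}

\subsection{Background}

We use three classical facts. First, a sum of $k$ terms $c_i\exp(b_ix)$, with $c_i$ and $b_i$ real, either vanishes identically or has at most $k-1$ real zeros.

Second, if $A$ is $n\times n$ and $p(sI-A)^{-1}c$ has a denominator of degree $n$ in lowest terms, then the rows $pA^i$, $0\le i<n$, are linearly independent, and so are the columns $A^ic$ \citep{kalman}.

For the third, an arc $u\to v$ has \emph{tail} $u$ and \emph{head} $v$. A \emph{cycle} is the set of arcs of a simple directed cycle. A \emph{forest} is a set of arcs which have distinct tails and contain no cycle. If $R$ is the intensity matrix of a Markov process on $m$ states, the matrix-forest theorem \citep{chaiken} states that
\begin{equation}\label{forest}
\det(sI-R)=\sum_{\text{forests }Z}s^{m-|Z|}\prod_{(u\to v)\in Z}R_{uv}.
\end{equation}
Forest expansions were applied to identifiability by \citet{bortnertree}.

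\subsection{The model}

The phases are $1,\dots,n$ and the absorbing state is $0$. A \emph{regression} $\M$ of order $n$ consists of an initial distribution $p$ on the phases, a set $E$ of transitions $u\to v$ with $u\ne0$ and $v\ne u$, and rates
\[
q_e(x)=\exp(\alpha_e+\beta_ex),\qquad e\in E,\quad x\in\R .
\]
We assume that every phase can be reached and that absorption is certain. Let $Q=Q(x)$ be the $n\times n$ generator, so that $\operatorname{pr}(T>t\mid x)=p\exp(Qt)\one$. The total rate out of phase $v$ is $\theta_v=-Q_{vv}$, and $\mathrm{LoS}_v=1/\theta_v$.

A value of $x$ is called a \emph{level}. Two regressions \emph{agree} at a level if they give $T$ the same distribution there, and they are \emph{equivalent} if they agree at every level. Put
\[
\Lambda_x=\big(pQ(x)^k\one\big)_{k=1}^{2n-1}.
\]
Two regressions of order at most $n$ agree at $x$ if and only if they have the same $\Lambda_x$, because the difference of their survival functions solves a linear differential equation of order $2n$. The entries of $\Lambda_x$ are exponential sums in $x$. Hence agreement at infinitely many levels implies equivalence.

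For $n\ge2$, we call $\M$ \emph{non-resonant} if
\[
\sum_e k_e\beta_e\ne0\quad\text{for all }k\in\mathbb Z^E\text{ with }\sum_ek_e=0\text{ and }0<\sum_e|k_e|\le n^2 .
\]
This excludes finitely many hyperplanes of slopes, and places no condition on $\alpha$ or $p$. It gives different exponents to different monomials in the $q_e(x)$ of the same degree, up to degree $n^2/2$. Consequently:
\begin{itemize}
\item[(N)] A non-zero homogeneous polynomial in $q=(q_e)$ of degree at most $n^2/2$ vanishes at $q(x)$ for only finitely many $x$.
\end{itemize}

Treating the rates as variables, write the Laplace transform of $T$ as $f^*(s)=N/D$, where
\[
D=\det(sI-Q),\qquad N=-\det\begin{bmatrix}sI-Q&-Q\one\\ p&0\end{bmatrix}.
\]
Call $(p,Q)$ \emph{non-redundant} if the matrix with rows $pQ^i$ and the matrix with columns $Q^i\one$, $0\le i<n$, are both non-singular.

\begin{lemma}\label{minimal}
For every $E$ and $p$, the determinants of these two matrices are non-zero homogeneous polynomials in $q$ of degree $n(n-1)/2$. If $(p,Q(x))$ is non-redundant, every representation of the same distribution with at most $n$ phases has exactly $n$ phases and the same polynomial $D$. The coefficients of $D$ are then smooth functions of $\Lambda_x$.
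\end{lemma}

\begin{proof}
Both $D$ and $N$ have total degree at most one in the rates out of any one phase. Suppose that they have a non-constant common factor in $\R[s,q]$. The polynomial $D$ is homogeneous and not divisible by $s$, so this factor involves a rate out of some phase $u$. After it is cancelled, $N/D$ involves no rate out of $u$. This is impossible, since halving those rates increases the mean of $T$. Thus $N$ and $D$ are coprime in $s$ for generic $q$. The first claim follows from the second fact of Section 2.1, as $Q$ is invertible.

The product of the two matrices is $H=(pQ^{i+j}\one)_{i,j=0}^{n-1}$, which depends only on the distribution. If $H$ is non-singular, at least $n$ phases are needed. With $n$ phases, the Cayley--Hamilton theorem gives a linear system for the coefficients of $D$, with matrix $H$ and right-hand side $-(pQ^{n+i}\one)_{i=0}^{n-1}$.
\end{proof}

\subsection{Two operations}

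The \emph{closed graph} of $\M$ has vertices $0,\dots,n$. Its arcs are the transitions, together with a \emph{restart} arc $0\to v$ of rate $q_*p_v$ whenever $p_v>0$. Here $q_*$ is a new variable. This graph is strongly connected, and its intensity matrix $R$ satisfies
\begin{equation}\label{closed}
\det(sI-R)=(s+q_*)D-q_*N .
\end{equation}
Knowing the sum (\ref{forest}) is therefore the same as knowing $D$ and $N$.

\medskip\noindent\textbf{Interchange.} Suppose that the vertices of a strongly connected graph are partitioned into sets $A\ni a$, $B\ni b$ and $C\ni c$. Suppose that all arcs leaving $C$ end at $a$, all arcs leaving $A$ end at $b$, and all arcs leaving $B$ end at $c$. An interchange redirects these three groups of arcs to $b$, $c$ and $a$, respectively:
\[
C\to A\to B\to C\qquad\text{becomes}\qquad C\to B\to A\to C .
\]
Every arc keeps its tail and its rate. The definition is cyclically symmetric, so in a closed graph we may take $0\in C$. Then $A$ and $B$ are two stages, possibly with many phases each, which are always passed one after the other.

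\medskip\noindent\textbf{Reflection.} A \emph{ladder} is a birth--death segment of $k\ge2$ phases,
\[
v_1\ \underset{r_1}{\overset{g_1}{\rightleftarrows}}\ v_2\ \underset{r_2}{\overset{g_2}{\rightleftarrows}}\ \cdots\ \underset{r_{k-1}}{\overset{g_{k-1}}{\rightleftarrows}}\ v_k\ \overset{g_k}{\longrightarrow}\ \text{outside},
\]
with no other transitions out of these phases, such that every arc of the closed graph entering the segment ends at $v_1$. A reflection keeps the graph and reverses the list of rates on $g_1,r_1,g_2,\dots,r_{k-1},g_k$.

\begin{lemma}\label{moves}
Interchanges and reflections preserve $D$ and $N$, and so produce equivalent regressions. An interchange also preserves the cycles.
\end{lemma}

\begin{proof}
A cycle either stays in one of $A,B,C$ or passes once through each. In both cases its arcs still form a cycle after the interchange. The inverse operation is also an interchange. Hence the cycles and the forests are unchanged.

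The minimal non-forests which contain an arc of a ladder are the pairs of neighbours in the list $g_1,r_1,\dots,g_k$, and the cycles which enter at $v_1$ and use all of $g_1,\dots,g_k$. Reversing the list preserves this family. In both cases (\ref{forest}) and (\ref{closed}) finish the proof.
\end{proof}

\section{The identifiability problem}

The next two examples show an ambiguity which a covariate removes, and one which it cannot remove.

\begin{example}
\citet{rizk} consider the Coxian model with $\lambda_1=0.55$, $\mu_1=0.003$, $\lambda_2=0.05$, $\mu_2=0.15$ and $\mu_3=0.1$. It has a second representation, in which $\mathrm{LoS}_1$ and $\mathrm{LoS}_2$ are exchanged and $\lambda_1'=\lambda_2+\mu_2-\mu_1$. Now let $\mu_2(x)=0.15\exp(x)$. The second representation still exists for each small $x$, but $\lambda_1'(x)=0.047+0.15\exp(x)$ is not log-linear.
\end{example}

\begin{example}
Start in phase $1$, and give $1\to2$, $2\to1$ and $2\to0$ the rates $\kappa_1$, $\kappa_2$ and $\kappa_3$. Then
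\[
f^*(s)=\frac{\kappa_1\kappa_3}{s^2+(\kappa_1+\kappa_2+\kappa_3)s+\kappa_1\kappa_3}.
\]
The reflection exchanges $\kappa_1$ and $\kappa_3$. It changes the LoS values when $\kappa_1\ne\kappa_3$, but it preserves $f^*$ however the rates depend on $x$.
\end{example}

\begin{theorem}\label{main}
Let $\M$ be a non-resonant regression of order $n\ge2$. Let $\M'$ be any regression of order at most $n$ which agrees with $\M$ at infinitely many levels. Then $\M'$ has order $n$, and the following hold.
\begin{enumerate}[(a)]
\item After suitable reflections of $\M$ and a relabelling of $\M'$, the two models have, at every level, the same LoS values and the same joint distribution of the total times spent in the $n$ phases.
\item If every phase of $\M$ has a transition to the absorbing state, then $\M'$ is a relabelling of $\M$.
\item If $\M$ starts in a fixed phase, then $\M'$ is obtained from $\M$ by reflections, interchanges and a relabelling.
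\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma~\ref{moves}, part (c) describes the equivalent regressions of order at most $n$ exactly. Part (b) applies to a non-resonant Coxian model with all $\mu_k>0$. There the Coxian structure itself is recovered, since $\M'$ is allowed to have feedback, skipped phases and several starting phases.
\end{remark}

\begin{proof}
The models are equivalent. By Lemma~\ref{minimal} and (N), $\M$ is non-redundant at all but finitely many levels. Hence $\M'$ has order $n$, and $D'=D$ and $N'=N$ at every level, by continuity.

\step{Step 1. The rates.}
The traces of the generators are equal, so the sum of all rates is the same function of $x$ in both models. The slopes of $\M$ are distinct and all terms are positive. Therefore every rate of $\M'$ equals $c\,q_e(x)$ for a unique $e\in E$ and a constant $c>0$. We say that this arc has \emph{colour} $e$ and \emph{share} $c$. The shares of each colour sum to one. In $\M$, colour $e$ is the single arc $e$. In both models the restart arcs have colour $*$, with the initial probabilities as shares.

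Both generators are now linear functions of the same vector $q$. The coefficients of the powers of $s$ in $D-D'$ and $N-N'$ are homogeneous in $q$, of degree at most $n$. By (N) they are zero. Thus the two forest sums (\ref{forest}) are the same polynomial in $s$, $q$ and $q_*$.

For a set $Z$ of colours, choose one arc of each colour independently, using the shares as probabilities. Let $\varphi(Z)$ and $\varphi'(Z)$ be the probabilities of obtaining a forest in $\M$ and in $\M'$. They are coefficients of the same monomial, so
\begin{equation}\label{phi}
\varphi(Z)=\varphi'(Z)\quad\text{for every }Z .
\end{equation}

We claim that all arcs of a colour $e\in E$ have the same tail in $\M'$. No monomial contains $q_e^2$, so any two such arcs have the same tail or are opposite. If the claim fails, colour $e$ consists of exactly two arcs, $u\to v$ and $v\to u$. Absorption is certain, so a transition of another colour $h$ leaves $\{u,v\}$, say from $u$. Either all arcs of colour $h$ have tail $u$, or they are $u\to y$ and $y\to u$ with $y\ne v$. The arc $v\to u$ forms a forest with each of them, while $u\to v$ fails to do so with at least one. Hence $0<\varphi'(\{e,h\})<1$. This contradicts $\varphi(\{e,h\})\in\{0,1\}$.

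\step{Step 2. The phases.}
Form an undirected graph $\Gamma$ with node set $E$ by linking $e$ and $h$ when $\varphi(\{e,h\})=0$. In either model, a link has one of two types. It has type T if the colours have the same tail. It has type O if each colour is a single arc and the two arcs are opposite.

A node has at most one O-link. It follows that two links at a node have the same type if and only if they lie in a triangle. Since $\Gamma$ is common to the models, in each connected component either all links keep their type from $\M$ to $\M'$, or all change it.

Consider a component which has links, all of which change type. Two T-links cannot meet, as they would be O-links in the other model. The component is thus a path or a polygon with alternating types. In each model it consists of all the colours leaving some set of phases. Some node has no O-link in that model, because otherwise this set could not be left. The component is therefore a path whose end links have different types. Write it as
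\[
g_1,\ r_1,\ g_2,\ \dots,\ r_{k-1},\ g_k\qquad(k\ge2),
\]
where the links $g_ir_i$ have type O in $\M$. In $\M$ these arcs form a birth--death segment $v_1,\dots,v_k$ as drawn in Section 2.3, and $g_k$ must leave it. In $\M'$ there are distinct phases $u_1,\dots,u_k$ with the following properties. The colours leaving $u_i$ are $g_i$ and $r_i$ for $i<k$, only $g_k$ leaves $u_k$, and $g_i$ is the arc $u_i\to u_{i-1}$ for $i\ge2$.

Suppose that an arc of the closed graph of $\M$ enters the segment at $v_i$ with $i\ge2$. Follow it by $g_i,\dots,g_k$, and then by a shortest path back to its tail. That path avoids the segment, whose only exit is $g_k$. Let $Z$ be the set of colours of the resulting cycle. This cycle is chosen with positive probability, so $\varphi(Z)<\varphi(Z\setminus\{g_k\})$. In $\M'$ the arcs $g_k,\dots,g_i$ lead to $u_{i-1}$, which no colour of $Z$ leaves. So $g_k$ never lies on a cycle of the chosen arcs, nor does it share its tail. Hence $\varphi'(Z)=\varphi'(Z\setminus\{g_k\})$, contradicting (\ref{phi}).

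The segment is therefore a ladder. Reflecting it preserves $\varphi$ and exchanges the types of its links. Do this for every such component. The two models then have the same T-links, so we can relabel $\M'$ to give every colour $e$ the same tail $t(e)$ in both. In particular, they have the same $\theta_v$.

\step{Step 3. Proof of (a).}
Give an arc of colour $e$ and share $c$ the weight $cw_e$. Give a walk from a phase to absorption the product of its arc weights and its initial probability. Let $F(w)$ and $F'(w)$ be the sums over all such walks. Then
\[
f^*(s)=F(w)\quad\text{at}\quad w_e=\frac{q_e}{s+\theta_{t(e)}},
\]
and likewise in $\M'$. For $s=1$, these vectors $w$ fill an open set as $q$ ranges over all positive vectors. Since $N/D=N'/D'$ for all $q$, the power series $F$ and $F'$ are equal. Substituting $w_e=q_e/(s_{t(e)}+\theta_{t(e)})$ gives the joint Laplace transform of the times spent in the phases. This proves (a).

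\step{Step 4. Proof of (b).}
Here $\M$ has no ladder, so no reflection was made. Let $o_v$ be its transition $v\to0$. Every monomial of $F$ has total degree one in the variables $w_{o_v}$. Since $\varphi'(\{o_1,\dots,o_n\})=1$, the arcs of these colours contain no cycle in $\M'$. If one of them ended at a phase, we could walk to it, use it, and then follow arcs of these colours until absorption. This would give $F'$ a monomial of degree at least two in the $w_{o_v}$. Thus $o_v$ is the arc $v\to0$ in $\M'$ as well.

In each model, the coefficient of $w_{o_v}$ now sums the walks which end at $v$. After the first substitution of Step 3 it equals $(s+\theta_v)[p(sI-Q)^{-1}]_v$. Hence $pQ^i=p'Q'^i$ for all $i\ge0$. This gives $p=p'$ and $pQ^i(Q-Q')=0$. By Lemma~\ref{minimal}, $Q=Q'$.

\step{Step 5. Proof of (c).}
With a fixed starting phase, every colour of $\M$, including $*$, is a single arc. Let $Z$ be a cycle of its closed graph. By (\ref{phi}), $\varphi'$ is zero on $Z$ and one on its proper subsets. Thus every choice of arcs with the colours $Z$ in $\M'$ is a cycle through all their tails. Changing the head of just one arc would destroy this property, so each of these colours is a single arc. Every colour lies on such a cycle.

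The two closed graphs therefore have the same labelled arcs, with the same tails and rates. By (\ref{phi}) they have the same cycles. Theorem~\ref{graph} below shows that they differ by interchanges.
\end{proof}

\section{Construction of all equivalent representations}

In this section graphs have no loops and no parallel arcs, although opposite arcs are allowed. The next result is a relative of the 2-isomorphism theorem of \citet{whitney}; see \citet{thomassen} for directed graphs. Whitney's operations can separate arcs which leave the same phase, so we need a version which respects tails. Step 1 of the proof adapts the generalised circuits of \citet{truemper}.

\begin{theorem}\label{graph}
Let $G$ and $G'$ be strongly connected graphs with the same vertex set $U$ and the same labelled arcs. Suppose that each arc has the same tail in both, and that the graphs have the same cycles. Then $G'$ is obtained from $G$ by interchanges.
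\end{theorem}

\begin{proof}
A \emph{circulation} is a real function on the arcs whose inflow equals its outflow at each vertex. In a strongly connected graph the cycles span the space $\mathcal Z$ of circulations. So $G$ and $G'$ have the same $\mathcal Z$. They also have the same \emph{circuits}, meaning cycles with directions ignored, because these are the minimal supports of non-zero circulations.

Call a non-empty set $X\subsetneq U$ a \emph{stage} if all arcs entering $X$ have the same head and all arcs leaving $X$ have the same head. Its complement is then also a stage. A stage is \emph{proper} if $2\le|X|\le|U|-2$. We use induction on $|U|$.

\step{Step 1. A stage of $G$ can be made a stage of $G'$ by interchanges.}
Let $X$ be a stage of $G$. Let $E_1$ be the set of arcs with tails in $X$, and $E_2$ the set of all other arcs. Let $\mathcal Z_i$ be the space of circulations supported on $E_i$. In either graph, suppose that the subgraphs formed by $E_1$ and by $E_2$ share $m$ vertices and have $c$ connected components in total, ignoring directions. For any graph, the dimension of the space of circulations is the number of arcs, minus the number of vertices, plus the number of components. Hence
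\[
\dim\mathcal Z-\dim\mathcal Z_1-\dim\mathcal Z_2=m-c+1 .
\]
In $G$ we have $m=c=2$. Therefore $m=c$ in $G'$.

Make the $c$ components in $G'$ the nodes of an auxiliary directed multigraph. Each shared vertex lies in two components and gives one arc between them, directed towards the component which contains the arcs leaving that vertex. A walk in $G'$ changes component only in this way, so the auxiliary graph is strongly connected. It has as many arcs as nodes, so it is a single directed cycle.

The sets of tails of the components thus partition $U$ into a cyclic sequence $K_1,\dots,K_c$, in which all arcs leaving $K_i$ end at one vertex of $K_{i+1}$. The set $X$ is a union of some of the $K_i$. Interchanges of neighbouring sets make these consecutive, and then $X$ is a stage.

\step{Step 2. The case of a proper stage.}
Suppose that one graph has a proper stage $X$. By Step 1, Lemma~\ref{moves} and symmetry, we may assume that $X$ is a stage of both. Form $G/X$ by replacing $X$ with one vertex. This vertex receives the arcs entering $X$, and it has one new arc, to the common head of the arcs leaving $X$.

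The cycles of $G/X$ are of two kinds. The first are the cycles of $G$ with no tail in $X$. The second come from cycles with tails both in and outside $X$, by replacing the arcs with tails in $X$ by the new arc. Hence $G/X$ and $G'/X$ have the same cycles, and by induction they differ by interchanges.

Substituting $X$ for the new vertex turns each of these into an interchange of the full graph. It keeps $X$ a stage and does not change $G/(U\setminus X)$. Now do the same with the complement of $X$. The two contractions determine the graph, so we arrive at $G'$.

\step{Step 3. The case of no proper stage.}
Suppose that neither graph has a proper stage and that $G\ne G'$. Choose $v$ such that the sets $I$ and $I'$ of arcs with head $v$, in $G$ and in $G'$, are different.

The difference of indicators $1_I-1_{I'}$ sums to zero over every cycle. So there is an integer function $\psi$ on $U$, with $\psi(v)=0$, whose increment along each arc of $G'$ is $1_I-1_{I'}$. A simple path of $G'$ from $v$ uses no arc of $I'$, and a simple path to $v$ uses only one. Thus $0\le\psi\le1$. Put $S=\{y:\psi(y)=1\}$, which is non-empty. Then, in $G'$,
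\begin{equation}\label{cut}
\text{the arcs entering $S$ form $I\setminus I'$, and those leaving $S$ form $I'\setminus I$.}
\end{equation}

Let $G_v$ be $G$ with the arcs of $I$ deleted. We claim that the tails of any circuit of $G_v$ are all in $S$ or all outside $S$. View the circuit in $G'$. By (\ref{cut}), each of its arcs between $S$ and $U\setminus S$ goes from $S$ to $v$. If there are none, the claim is clear. Otherwise there are exactly two, $v$ is not a tail of the circuit, and all its other vertices lie in $S$.

Every vertex can be reached from $v$ in $G_v$. Ignoring directions, consider the tree of biconnected components of $G_v$, rooted at $v$, with bridges counted as components. For $y\ne v$, let $B(y)$ be the component containing $y$ which is nearest to $v$, and let $\pi(y)$ be the vertex of $B(y)$ nearest to $v$. Let $X(y)$ consist of $y$ and the vertices which $y$ separates from $v$. A directed path from $v$ to $y$ shows that $\pi(y)$ is the tail of an arc of $B(y)$. There are two possibilities.
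\begin{itemize}
\item The vertex $y$ is also the tail of an arc of $B(y)$. The two arcs lie on a common circuit, so $\psi(y)=\psi(\pi(y))$.
\item It is not. Then, in $G$, all arcs entering $X(y)$ end at $y$ and all arcs leaving it end at $v$. So $X(y)$ is a stage, and it is not proper. Either $X(y)=\{y\}$ and the only arc out of $y$ goes to $v$, or $X(y)=U\setminus\{v\}$ and the only arc out of $v$ goes to $y$.
\end{itemize}

Let $L$ be the set of vertices whose only outgoing arc in $G$ goes to $v$. Take $y\notin L\cup\{v\}$ and apply $\pi$ repeatedly. No vertex $z\ne v$ that we meet can fall under the second possibility with $X(z)=\{z\}$. If $v$ has several outgoing arcs, it follows that $\psi(y)=\psi(v)=0$. If $v$ has just one, with head $v^+$ in $G$, it follows that $\psi(y)=\psi(v^+)$.

Some arc leaves $S$ in $G'$. It is not in $I$, so its tail lies in $S\setminus L$. Therefore $v$ has just one outgoing arc, $\psi(v^+)=1$, and $U\setminus S\subseteq L\cup\{v\}$.

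Every vertex of $U\setminus S$ now has exactly one outgoing arc, and in $G'$ this set is entered only at $v$. So it is a directed path starting at $v$, and hence a stage of $G'$. The arc out of $v$ is not in $I$, so it does not enter $S$, and $|U\setminus S|\ge2$. As the stage is not proper, $|S|=1$. By (\ref{cut}), $G'$ is a single cycle, and so is $G$. A cycle with no proper stage has at most three vertices. Thus $G$ and $G'$ are the two orientations of a triangle, which differ by one interchange.
\end{proof}

This completes the proof of Theorem~\ref{main}. It also gives a counterpart, for arbitrary graphs, of the construction of \citet{rizk}. No equations have to be solved, and no candidate is infeasible.

\begin{algo}
Start a list with one non-resonant regression which has a fixed starting phase.
\step{Step 1.} Take an unprocessed model from the list. For each triple $(a,b,c)$ of distinct vertices of its closed graph, let $A$ be the set reached from $a$ while avoiding $b$. Let $B$ be the set reached from $b$ while avoiding $c$, and let $C$ be the rest. Perform the interchange if its conditions hold.
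\step{Step 2.} From each phase of that model with a single transition, follow the birth--death pattern. Perform the reflection if a ladder is found.
\step{Step 3.} Add to the list the results which are new up to relabelling. Repeat until every model has been processed.
\end{algo}

The rates are distinct functions, so relabellings are recognised by matching them. By Theorem~\ref{main}(c), the algorithm lists all equivalent regressions of order at most $n$. It examines $O(n^3)$ candidates for each one.

\section{The number of covariate levels}

We begin with Coxian models, for which non-resonance is not needed.

\begin{theorem}\label{cox}
Let $\M$ be a Coxian regression of order $n$ with all $2n-1$ transitions present. Consider the Coxian regressions of order at most $n$, in which some absorbing transitions may be absent.
\begin{enumerate}[(a)]
\item If $\mu_k$ and $\mu_{k+1}$ have different slopes for each $k<n$, then, given any four distinct levels, $\M$ is the only one which agrees with $\M$ at all four.
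\item Given any three distinct levels, the same uniqueness holds for almost every $(\alpha,\beta)$.
\item Given any two distinct levels, there is a non-empty open set of $(\alpha,\beta)$ for which at least $(n!)^2$ of them agree with $\M$ at both.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Count absent rates as zero. At each level the density $f$ of $T$ and its time derivative satisfy
\[
f(0)=\mu_1,\qquad \dot f(0)+f(0)^2=\lambda_1(\mu_2-\mu_1).
\]
The first identity is the invariance of $\mu_1$ noted by \citet{rizk}. It gives $\mu_1'=\mu_1$ for all $x$, which settles $n=1$. For $n\ge2$, the second gives
\[
\lambda_1\mu_2-\lambda_1\mu_1=\lambda_1'\mu_2'-\lambda_1'\mu_1
\]
at four levels. There are at most four exponential terms, so this holds for all $x$. The two terms on the left have different exponents. Matching the negative terms gives $\lambda_1'=\lambda_1$. The density of the time to absorption from phase $2$ is $(\dot f+\theta_1f)/\lambda_1$, so it is the same in both models at the four levels. Delete phase $1$ and use induction.

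(b) For almost every rate vector $q$, Lemma~\ref{minimal} shows that an equivalent Coxian generator of order at most $n$ has total rates $\theta_{\sigma(1)},\dots,\theta_{\sigma(n)}$ for some permutation $\sigma$, as in Theorem 2 of \citet{rizk}. Starting from $f_1=f$, the recursion
\[
\mu_k'=f_k(0),\qquad\lambda_k'=\theta_{\sigma(k)}-\mu_k',\qquad f_{k+1}=(\dot f_k+\theta_{\sigma(k)}f_k)/\lambda_k'
\]
gives its rates as a rational function $R_\sigma(q)$. In particular, the polynomial map $q\mapsto\Lambda$ is generically finite-to-one on positive vectors, so its Jacobian is non-singular almost everywhere. Coxian models with fewer than $2n-1$ transitions give a null set of vectors $\Lambda$, and can therefore be ignored.

Let the levels be $x_1$, $x_2=(1-\tau)x_1+\tau x_3$ and $x_3$, with $0<\tau<1$. Parametrise $\M$ by its vectors $y$ and $z$ of log-rates at $x_1$ and $x_3$. Suppose that (b) fails. Then there are three fixed maps $\rho_j=\log\circ R_{\sigma_j}\circ\exp$ such that, on a set of positive measure,
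\[
\rho_2\big((1-\tau)y+\tau z\big)=(1-\tau)\rho_1(y)+\tau\rho_3(z),\qquad(\rho_1(y),\rho_3(z))\ne(y,z).
\]
By analyticity the equation holds throughout some ball which meets this set. Differentiating in $y$ and then in $z$ shows that $\rho_2$ is affine there. Hence so are $\rho_1$ and $\rho_3$.

A segment of log-rate vectors is a regression on an interval of levels, and an affine $\rho_j$ maps it to an equivalent regression. By (a), $\rho_j$ fixes every segment with a generic direction, point by point. So $\rho_j$ is the identity there, a contradiction.

(c) Take distinct $\theta_1,\dots,\theta_n>0$ and $K>\max_i\theta_i$. Let $f^*(s)=c(s+K)^{n-1}/\prod_i(s+\theta_i)$, with $f^*(0)=1$. For any $\sigma$, Newton's interpolation formula writes the numerator as $\sum_kc_k\prod_{j>k}(s+\theta_{\sigma(j)})$. The $c_k$ are divided differences of order less than $n$ at points greater than $-K$, so they are positive. Thus
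\[
f^*(s)=\sum_{k=1}^n\pi_k\prod_{j\le k}\frac{\theta_{\sigma(j)}}{s+\theta_{\sigma(j)}},\qquad\pi_k>0,\quad\sum_k\pi_k=1 .
\]
This is a Coxian representation with positive rates and exit probabilities $\pi_k$. All $n!$ representations persist under small perturbations. Any positive rate vector at one level can be joined log-linearly to any positive rate vector at the other.
\end{proof}

We now turn to general graphs. Fixing $E$ and the support of $p$ gives a family of regressions with $d=2|E|+|\operatorname{supp}p|-1$ parameters. The \emph{unrestricted} family has all $n^2$ transitions and full support, so that
\[
d=2n^2+n-1=(n+1)(2n-1).
\]
A general theorem of \citet{sontag} shows that $2d+1$ generic experiments separate all distinguishable members of an analytic family. Here that bound is of order $n^2$. For almost all parameters, far fewer levels are needed.

\begin{theorem}\label{levels}
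Fix a family of order $n\ge2$ with $d$ parameters, and $m$ distinct levels. Assume one of the following.
\begin{enumerate}[(a)]
\item At most $\Delta$ transitions leave each phase, and $m=2\Delta+2$.
\item The family is unrestricted, $m=n+1$, and the levels lie outside a certain null subset of $\R^{n+1}$.
\end{enumerate}
Then, for almost every $\M$ in the family, only finitely many regressions of order at most $n$, with at most $d$ parameters, agree with $\M$ at these levels. For all but finitely many choices of one further level, those which also agree there are equivalent to $\M$. In case (b) this covers every regression of order at most $n$, and the $n+2$ levels determine $\M$ up to relabelling.

Given any $n$ levels, on the other hand, almost every member of the unrestricted family agrees there with a continuum of other members.
\end{theorem}

\begin{proof}
Let $\Lambda$ list the vectors $\Lambda_x$ at the chosen levels. It is an analytic function of the parameters, so its Jacobian has its maximal rank on an open set of full measure. With $n$ levels in the unrestricted family, this rank is at most $n(2n-1)<d$. The constant rank theorem gives the last statement.

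\step{Step 1. Reduction to a rank condition.}
Suppose that the Jacobian has rank $d$ somewhere. Choose $d$ coordinates of $\Lambda$ whose Jacobian is non-singular almost everywhere. Consider the same coordinates on each of the finitely many competing families. By Sard's theorem their critical values form a null subset of $\R^d$, which includes all values taken by families with fewer than $d$ parameters. Its preimage in our family is null.

For almost every $\M$, each competitor is thus a non-degenerate solution of $d$ equations in $d$ real unknowns. The equations are polynomial in the unknowns and in exponentials of linear forms. Such a system has finitely many non-degenerate solutions \citep{khovanskii}. A competitor which is not equivalent to $\M$ agrees with it at only finitely many levels. This proves the claim about one further level, and in case (b) we then apply Theorem~\ref{main}(b). It remains to verify the rank.

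\step{Step 2. The rank in case (a).}
By a theorem of \citet{frank}, the arcs of a directed graph can be partitioned into $k$ forests if at most $k$ arcs leave each vertex and every non-empty vertex set $X$ spans at most $k(|X|-1)$ arcs. Here $X$ spans at most $|X|\min(\Delta,|X|-1)\le(\Delta+1)(|X|-1)$ transitions. So $E$ is a disjoint union of forests $E_1,\dots,E_{\Delta+1}$.

Order the levels as $x_1<\dots<x_m$. For $e\in E_i$, add to $\log q_e(x)$ the affine function
\[
\tau\{x^2-(x-x_{2i-1})(x-x_{2i})\}.
\]
This is a translation of $(\alpha,\beta)$. As $\tau\to\infty$, the matrix $\exp(-\tau x_j^2)Q(x_j)$, for $j\in\{2i-1,2i\}$, converges to the generator which keeps only the transitions in $E_i$. The derivatives in $(\alpha,\beta)$ converge too. The limit has characteristic polynomial
\[
s^{n-|E_i|}\prod_{e\in E_i}\big(s+q_e(x_j)\big).
\]
When these rates are distinct, the coefficients have an injective derivative with respect to them. Each transition appears at two levels. Thus the map from $(\alpha,\beta)$ to the $m$ characteristic polynomials has an injective derivative for large $\tau$, and hence almost everywhere.

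Take such a point which is also non-redundant at all $m$ levels. Let $(\delta p,\delta\alpha,\delta\beta)$ lie in the kernel of the Jacobian of $\Lambda$. By Lemma~\ref{minimal} the characteristic polynomials are stationary in this direction, so $\delta\alpha=\delta\beta=0$. Then $\delta p\,Q(x_1)^i\one=0$ for $0\le i<n$, so $\delta p=0$.

\step{Step 3. The rank in case (b).}
Number the levels $x_0,\dots,x_n$. At level $x_j$, a change of parameters changes the rate $q_{ej}=q_e(x_j)$, to first order, by
\[
q_{ej}(\delta\alpha_e+x_j\delta\beta_e).
\]
The determinant $J$ of the square Jacobian is therefore a polynomial in $p$, the $x_j$ and the $q_{ej}$. It suffices to find $p$ for which $J$ is non-zero with the $x_j$ and $q_{ej}$ treated as independent variables. Indeed, for rationally independent slopes, the functions $x_j$ and $\exp(\beta_ex_j)$ of $(x_0,\dots,x_n)$ are algebraically independent. Then $J$ is non-zero for almost all levels.

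If $\Lambda_{x_j}$ is stationary in some direction, so is $p(sI-Q)^{-1}\one=(1-f^*(s))/s$. To see this, note that its derivative in that direction has denominator $D^2$, of degree $2n$, and is $O(s^{-2n-1})$ at infinity.

Take distinct $x_j$. At level $x_0$, keep only the absorbing transitions, with distinct positive rates $\mu_v$, and set the other $q_{e0}$ to zero. Then
\[
p(sI-Q)^{-1}\one=\sum_v\frac{p_v}{s+\mu_v}.
\]
For positive $p$, stationarity forces $\delta p=0$, and $\delta\alpha_e+x_0\delta\beta_e=0$ for every absorbing transition $e$.

At level $x_v$, $1\le v\le n$, keep only the star centred at $v$. It consists of $v\to0$, with rate $\mu$, and of $v\to u$ and $u\to v$ for each other phase $u$, with rates $\gamma_u$ and $\eta_u$. Take these rates positive and the $\eta_u$ distinct. If the process starts in $v$, then
\[
\frac{1/f^*(s)-1}{s}=\frac1\mu+\sum_{u\ne v}\frac{\gamma_u/\mu}{s+\eta_u},
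\]
which has an injective derivative in the $2n-1$ rates. The Jacobian of $\Lambda_{x_v}$ in these rates is therefore non-singular for this $p$, and hence for generic $p$. Choose a positive $p$ which works for all $n$ stars. Since $\delta p=0$, stationarity gives $\delta\alpha_e+x_v\delta\beta_e=0$ for every $e$ in the star at $v$.

The affine function $\delta\alpha_e+x\,\delta\beta_e$ now has two zeros for every transition. They are $x_0$ and $x_v$ for $v\to0$, and $x_u$ and $x_v$ for $u\to v$. Hence $\delta\alpha=\delta\beta=0$, and $J\ne0$.
\end{proof}

\begin{remark}
The bound in (a) does not depend on the number of phases. Its order is best possible: if exactly $\Delta$ transitions leave each phase, rank $d$ requires $m(2n-1)\ge2n\Delta$, and so $m>\Delta$.
\end{remark}

\section{Discussion}

A single PH distribution says little about the process behind it, but a non-resonant log-linear family of them says nearly everything. Among models with no more phases, the process is determined when every phase has a direct exit. For any graph with a fixed starting phase, only interchanges and reflections remain, and both can be read from the transition diagram.

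Some assumption on the covariate effects is unavoidable. If all slopes are equal, the covariate only rescales time, and every representation found by \citet{rizk} survives. If the rates may be arbitrary functions of $x$, a representation can be chosen separately at each level. The physical interpretation therefore rests on the log-linear form. Our results also concern exact distributions, and they do not say how many observations are needed to separate two models which are nearly equivalent.

Two points are left open. With several starting phases and some direct exits absent, Theorem~\ref{main}(a) says what is identified, but we have not listed the equivalent graphs. For the unrestricted family, we have not decided whether the finite set left by $n+1$ levels already consists of relabellings only.

\end{document}
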